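# Streaming Optimal Transport: Tight Memory–Sample Trade-offs on Transport Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport between $m$ and $n$ points can be solved from a stream of noisy cost matrices. The Mirror Sinkhorn algorithm does so by storing $mn$ numbers, while solvers for a fixed cost need only $O(m+n)$. We determine how much of this memory can be saved. With $S$ bits and noise level $\sigma\ge1$, the worst-case number of matrices needed for accuracy $\varepsilon$ is $\sigma^2\varepsilon^{-2}\max(1,mn/S)$, up to logarithmic factors, for all $S$ from nearly linear upwards. The result extends to tensors. In the online setting, deterministic algorithms with regret $\varepsilon T$ need $\Omega(mn\log(1/\varepsilon))$ bits at every horizon $T$, whereas randomized ones can work in nearly linear memory for fixed $\varepsilon$.

## 1 Introduction

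Discrete optimal transport (OT) is a linear program with $mn$ variables and only $m+n$ equality constraints. Many solvers exploit this imbalance to save memory. The Sinkhorn algorithm (Cuturi, 2013; Altschuler et al., 2017) keeps two scaling vectors, and several later methods also run in linear space (Assadi et al., 2022; Burns & Liang, 2025; Chin & Schiffer, 2026). All of them return many times to the same cost matrix.

Ballu & Berthet (2023) consider a setting where this is impossible: each step reveals a new cost matrix, noisy or adversarial. This differs from streaming samples of the marginals, as in Mensch & Peyré (2020). With noise level $\sigma\ge1$ and uniform marginals, their Mirror Sinkhorn algorithm reaches accuracy $\varepsilon$ after $O(\sigma^2\varepsilon^{-2}\log(mn))$ matrices. They contrast this ability with dual methods, which have no online aspect. However, their iterate is a full matrix. We ask whether the same guarantees are possible with the memory of a dual method, and if not, how many additional observations a smaller memory costs.

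The closest earlier results concern prediction with $n$ experts. There, average regret $\varepsilon$ over $T$ steps with memory $S$ requires $TS=\Omega(n/\varepsilon^2)$ (Srinivas et al., 2022). This is nearly attained, even against oblivious adversaries (Peng & Rubinstein, 2023). The latter authors ask what happens for structured sets of experts. Their results do not settle the case of OT. Assignments have correlated losses, so the lower bound does not apply, and treating them as unrelated experts gives an exponential upper bound.

For OT, estimating every entry once to precision $\varepsilon$, about $S$ entries at a time, takes about $\sigma^2mn/(S\varepsilon^2)$ matrices. The linear-space solver of Assadi et al. (2022) makes $\tilde O(1/\varepsilon)$ passes over the cost. Simulating each pass in this way would give a dependence of $\varepsilon^{-3}$, even if the solver tolerated the changing errors. We show that the true complexity is that of a **single** pass, up to logarithmic factors.

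Our lower bound uses an information inequality of a type known in communication-constrained estimation (Shamir, 2014; Braverman et al., 2016; Acharya et al., 2023). The main new ingredient is the algorithm showing that the bound is tight. It starts from the reweighted sampling of constraints of Clarkson (1995), in the approximate form of Assadi (2024) and Objois & Vladu (2025). We nest this scheme so that almost all passes are made at low precision. Peng & Zhang (2023) use a related idea for experts, where a coarse algorithm reduces the range of the losses seen by a finer one.

**Our contributions.** We establish the following.

- We prove a **lower bound** $TS=\Omega(\sigma^2mn/\varepsilon^2)$ for stochastic OT. Any algorithm with the sample size of Mirror Sinkhorn needs its memory, up to logarithmic factors.
- We give a **matching algorithm**, for arbitrary marginals and all $S\ge\tilde O(m+n)$. Both results extend to tensors.
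- For **online** OT, we find the memory needed by deterministic algorithms, and show that randomization reduces it from quadratic to nearly linear at fixed accuracy.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min(a,b)$. The product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise. Logarithms are natural unless stated otherwise. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in the number of entries, $T$, $\sigma$ and $1/\varepsilon$. For a matrix $W$ and a set $V$ of entries, $W(V)$ is the sum of $W$ over $V$.

## 2 Problem and methods

Let $\mu,\nu$ be probability vectors on $[m]$ and $[n]$, with $m,n\ge2$. The transport polytope and the optimal value are
$$
\mathcal T=\{\gamma\in\mathbb R_+^{m\times n}:\ \gamma1_n=\mu,\ \gamma^\top1_m=\nu\},\qquad \mathrm{OT}(C)=\min_{\gamma\in\mathcal T}\langle C,\gamma\rangle .
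$$
We denote by $E=[m]\times[n]$ the set of entries, and put $N=mn$ and $r=m+n$. The number of marginals is $d=2$ until Section 3.3.

A *potential* is a vector $y=(u,v)\in\mathbb R^r$. For $e=(i,j)$ we write $y(e)=u_i+v_j$, and we set $\mathrm{val}(y)=\langle\mu,u\rangle+\langle\nu,v\rangle$. Every $\gamma\in\mathcal T$ satisfies $\sum_e\gamma_e\,y(e)=\mathrm{val}(y)$, and linear programming duality gives
$$
\mathrm{OT}(C)=\max\{\mathrm{val}(y):\ y(e)\le C_e\text{ for all }e\in E\}.
$$

### 2.1 Streams and memory

Cost matrices $C_1,\dots,C_T$ arrive one at a time. For $S\ge1$, an *$S$-bit algorithm* has a fixed initial state $s_0$, a random seed $\omega$ independent of the costs, and states
$$
s_t=\Phi_t(s_{t-1},C_t,\omega)\in\{0,1\}^S .
$$
The maps are arbitrary measurable functions, and may depend on the marginals and the parameters. Only information carried from one step to the next is charged. The algorithm is *deterministic* if it ignores $\omega$.

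**Stochastic problem.** As in Ballu & Berthet (2023, Theorem 3.3), we assume
$$
\mathbb E C_t=C,\qquad \|C\|_\infty\le1,\qquad \mathbb E\|C_t-C\|_\infty^2\le\sigma^2, \tag{1}
$$
and we take the $C_t$ to be i.i.d. The output is $\hat\gamma=\Psi(s_T,\omega)\in\mathcal T$. The algorithm is *$\varepsilon$-accurate* if $\mathbb E\langle C,\hat\gamma\rangle-\mathrm{OT}(C)\le\varepsilon$ for every law satisfying (1).

**Online problem.** The algorithm plays $\gamma_t=\Psi_t(s_{t-1},\omega)\in\mathcal T$ against costs with $\|C_t\|_\infty\le1$. Its regret is
$$
\mathrm{Reg}_T=\sum_{t=1}^T\langle C_t,\gamma_t\rangle-\min_{\gamma\in\mathcal T}\sum_{t=1}^T\langle C_t,\gamma\rangle .
$$

### 2.2 Nested sampling

The algorithm stores short lists of pairs $(e,c)$, where $c$ is an upper confidence bound on $C_e$. A list $H$ defines the pessimistic cost
$$
U^H_e=\min\big(\{1\}\cup\{c:(e,c)\in H\}\big).
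$$
The goal is to find a list for which $\mathrm{OT}(U^H)$ is close to $\mathrm{OT}(C)$.

The search has levels $\ell=0,\dots,L$. A call at level $\ell$ returns a potential that satisfies the listed constraints $y(e)\le c$ exactly, and all true constraints $y(e)\le C_e$ up to a tolerance $\Delta_\ell$. It averages $K$ potentials from level $\ell-1$, whose tolerance is $\rho$ times larger. We take
$$
\rho=4\lceil\log N\rceil,\qquad K=\rho^2/2,\qquad L=\lceil\log_\rho(8/\varepsilon)\rceil,\qquad \Delta_\ell=\rho^{L-\ell}\varepsilon/4 .
$$
Going down one level multiplies the number of passes by $K$, and divides the sample cost of a pass by $\rho^2=2K$. The top level therefore dominates the total cost.

Potentials are kept in the grid $\mathcal Y=(h\mathbb Z\cap[-4,4])^r$. The remaining parameters are
$$
h=\frac{\varepsilon}{4d(L+1)},\qquad \tau_\ell=\frac{\Delta_\ell}{\rho},\qquad \zeta=\frac{\varepsilon}{12\rho^{2L}},\qquad q=\Big\lceil12\rho\log\frac{|\mathcal Y|}{\zeta}\Big\rceil .
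$$

> **Algorithm 1:** $\mathrm{Solve}(\ell,H)$
>
> **If $\ell=0$:** Record $H$ if $\mathrm{OT}(U^H)$ is the smallest value met so far, replacing the previous record. Take an optimal potential for $U^H$ in $[-3,3]^r$ (Lemma A.3). Return it, rounded down to $h\mathbb Z$.
>
> **If $\ell\ge1$:** Set $Y=0$. For $k=1,\dots,K$:
>
> 1. *Scan.* Start an empty list $R$. For each $e\in E$, compute from fresh matrices an estimate $\hat C_e$ of precision $\tau_\ell$ (Lemma A.4). Using an independent coin, add $(e,\hat C_e+\tau_\ell)$ to $R$ with probability
> $$1\wedge\frac{2q}{N}\exp\Big(\frac{Y(e)-(k-1)(\hat C_e+\Delta_\ell/2)}{\rho\Delta_\ell}\Big).$$
> Abort the whole run if $|R|>8q$.
> 2. *Recurse.* Set $y_k=\mathrm{Solve}(\ell-1,H\cup R)$, add $y_k$ to $Y$, and discard $R$.
>
> Return $Y/K$, rounded down to $h\mathbb Z$.

We run $\mathrm{Solve}(L,\emptyset)$ and output an optimal plan for $U^H$, where $H$ is the recorded list. After an abort, we output the product of the marginals.

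**Relation to Mirror Sinkhorn.** Before capping at 1, the sampling weights form a diagonal scaling of a Gibbs kernel, as do the iterates of Mirror Sinkhorn on a linear objective. Here the kernel is never stored. A scan treats the entries in groups that fit in memory, and forgets the estimates that it does not select.

## 3 Theoretical guarantees

All proofs are given in Appendix A. In Sections 3.1 and 3.3 we assume $\sigma\ge1$ and $0<\varepsilon\le1/64$, and write $\Lambda=\log(N\sigma/\varepsilon)$.

### 3.1 Stochastic setting

**Theorem 3.1.** *Let $\mu,\nu$ be uniform, with $m,n\ge91$. Every $\varepsilon$-accurate $S$-bit algorithm satisfies*
$$
T\ \ge\ 7\cdot10^{-6}\,\frac{\sigma^2}{\varepsilon^2}\,\max\Big(1,\frac{mn}{S}\Big).
$$
*This holds even if accuracy is required only for laws with entries $\pm\sigma/2$, and even if $\Phi_t$ and $\Psi$ may read all earlier states.*

**Theorem 3.2.** *There is a universal constant $c_0$ such that, for all marginals and all $S\ge c_0r\Lambda^4$, nested sampling is an $\varepsilon$-accurate $S$-bit algorithm with*
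$$
T\ \le\ c_0\Lambda^6\,\frac{\sigma^2}{\varepsilon^2}\,\max\Big(1,\frac{N}{S}\Big).
$$
*In place of the last condition of (1), it suffices that each entry has variance at most $\sigma^2$.*

The two bounds agree in $m,n,S,\sigma$ and $\varepsilon$, up to the factor $O(\Lambda^6)$. For $n\times n$ problems, the sample size of Mirror Sinkhorn requires $\Omega(n^2/\log n)$ bits. With nearly linear memory, the optimal sample size is $\tilde\Theta(\sigma^2n/\varepsilon^2)$.

**Subsampled gradients.** Ballu & Berthet suggest reducing the work per step by reading only some entries of the gradient. The last clause of Theorem 3.1 covers this, since an entry of the hard instance is one bit. An algorithm that reads $k$ adaptively chosen entries per step needs $kT=\Omega(\sigma^2mn/\varepsilon^2)$, whatever its memory.

### 3.2 Online setting

Averaging the plays of an online algorithm turns Theorem 3.1 into a regret bound.

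**Corollary 3.3.** *Let $\mu,\nu$ be uniform, with $m,n\ge91$. For every $S$-bit online algorithm and every $T$, there is an i.i.d. sequence of costs with entries $\pm1$ such that*
$$
\mathbb E\,\mathrm{Reg}_T\ \ge\ \frac1{200}\min\Big(T,\sqrt{T\max(1,mn/S)}\Big).
$$

This bound leaves room for a long horizon to compensate for a small memory. For deterministic algorithms, such as Mirror Sinkhorn, no such compensation occurs.

**Theorem 3.4.** *Let $\mu,\nu$ be uniform, with $m,n$ even. For every deterministic $S$-bit online algorithm and every $T$, there are costs with $\|C_t\|_\infty\le1$ such that*
$$
\mathrm{Reg}_T\ \ge\ \frac T3\,2^{-4(S+1)/(mn)} .
$$

Regret $\varepsilon T$ thus requires $S\ge\frac{mn}4\log_2\frac1{3\varepsilon}-1$. For experts, deterministic lower bounds linear in the dimension are known (Woodruff et al., 2023; see also Peng & Rubinstein, 2023). Theorem 3.4 also gives the number of bits per entry.

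This order is attained by the standard entropic follow-the-regularized-leader algorithm on $\mathcal T$, whose regret over $B$ steps is $O(\sqrt{B\log N})$. Round the costs to multiples of $\varepsilon/2$, store their sums, and restart every $B=\Theta(\varepsilon^{-2}\log N)$ steps. For $T\ge B$, this gives regret $\varepsilon T$ with $O(N\log(B/\varepsilon))$ bits. For such $T$ and $\varepsilon\le1/(10\log N)$, the deterministic memory is therefore $\Theta(mn\log(1/\varepsilon))$.

Randomization removes this obstacle when the costs are fixed in advance.

**Theorem 3.5.** *Let $n,T$ be large enough, $\mathrm{polylog}(nT)\le S_0\le n$, and $M\ge1$ an integer. For all marginals, there is a randomized online algorithm with $\tilde O(MS_0)$ bits such that, for every fixed sequence with $\|C_t\|_\infty\le1$,*
$$
\mathbb E\,\mathrm{Reg}_T\ \le\ \tilde O\big(\sqrt{nT/S_0}\big)+4T\sqrt{(m+n)/M}.
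$$

For $m\ge n$, take $M=\lceil128m/\varepsilon^2\rceil$. The memory is then $S=\tilde O(mS_0/\varepsilon^2)$, and the regret is at most $\varepsilon T$ once $TS\ge\tilde O(mn/\varepsilon^4)$. This matches Corollary 3.3 up to logarithmic factors for fixed $\varepsilon$. It does not match the dependence on $\varepsilon$.

### 3.3 Tensor case

Let $\mu_1,\dots,\mu_d$ be marginals of sizes $m_1,\dots,m_d\ge2$, and let $\mathcal T$ be their set of couplings. We now put
$$
E=\prod_k[m_k],\qquad N=\prod_km_k,\qquad r=\sum_km_k,\qquad m_*=\max_km_k .
$$
A potential is $y=(y^1,\dots,y^d)$, with $y(e)=\sum_ky^k_{e_k}$ and $\mathrm{val}(y)=\sum_k\langle\mu_k,y^k\rangle$. Algorithm 1 is unchanged.

**Theorem 3.6.** *Let $d\ge2$ and $\kappa=\log(2d)$.*

*(i) If the marginals are uniform and $N/m_*\ge65\kappa$, every $\varepsilon$-accurate $S$-bit algorithm satisfies*
$$
T\ \ge\ \frac{10^{-5}}{\kappa}\,\frac{\sigma^2}{\varepsilon^2}\,\max\Big(1,\frac NS\Big),
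$$
*with the same two strengthenings as in Theorem 3.1.*

*(ii) Theorem 3.2 holds as stated, with $c_0$ independent of $d$.*

For $d$ marginals of size $n$, a sample size polynomial in $d$ and $n$ therefore requires $n^d/\mathrm{poly}(d,n)$ bits.

## 4 Concluding remarks

In the stochastic setting, Mirror Sinkhorn lies at one end of the optimal memory–sample curve, up to logarithmic factors. Its memory can be reduced to nearly linear, and the sample size must then grow in proportion.

Several questions remain. We have not optimized the logarithmic factors, and we make no claim that nested sampling is practical. It would be interesting to reach the same curve with a single loop. Against oblivious adversaries, the product $TS$ is only located between $mn/\varepsilon^2$ and $mn/\varepsilon^4$. Finally, our lower bounds concern finding a plan for an unstructured cost. They do not cover estimating the value alone, or costs induced by low-dimensional point clouds.

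# Appendix

## A Main proofs

Sections A.1 and A.2 use the tensor notation. We use twice the following standard bound. If $Z$ is a sum of independent Bernoulli variables with $\mathbb EZ\le\lambda$, then $\mathbb E\exp(Z)\le\exp(1.72\lambda)$, so
$$
\mathbb P(Z>x)\le\exp(1.72\lambda-x). \tag{2}
$$

### A.1 Stochastic case: lower bound

**Proof of Theorems 3.1 and 3.6(i).** Set
$$
p=\kappa m_*/N\le1/65,\qquad a=32\varepsilon/\sigma\le1/2,\qquad S'=S\wedge N .
$$
For $z\in\{0,1\}^E$, let the $X_t\in\{\pm1\}^E$ be i.i.d., with independent coordinates of means $-az_e$. Put $C_t=\sigma X_t/2$. Then $C=-16\varepsilon z$ and $\|C_t-C\|_\infty\le\sigma$, so (1) holds.

Draw the coordinates of $z$ independently from Bernoulli$(p)$. Averaging the accuracy guarantee over $z$ gives
$$
\mathbb E\max_{\gamma\in\mathcal T}\langle z,\gamma\rangle-\mathbb E\langle z,\hat\gamma\rangle\le1/16 .
$$
The first term is at least $1/8$ by Lemma A.1. Hence
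$$
\mathbb E\langle z,\hat\gamma\rangle\ge1/16. \tag{3}
$$

We now bound this expectation from above for each fixed seed. Let $P_z$ be the law of $(s_1,\dots,s_T)$ given $z$, and $\mathbb E_z$ the expectation given $z$. When $z_e=0$, write $z+e$ for the vector with that coordinate changed to 1.

Pointwise, $P_{z+e}\le2P_z+2(\sqrt{P_{z+e}}-\sqrt{P_z})^2$. Moreover $\sum(\sqrt{P_{z+e}}-\sqrt{P_z})^2\le\mathrm{KL}(P_z\|P_{z+e})$. The marginal constraints force $0\le\hat\gamma_e\le1/m_*$, so
$$
\mathbb E_{z+e}\hat\gamma_e\le2\,\mathbb E_z\hat\gamma_e+\frac2{m_*}\mathrm{KL}(P_z\|P_{z+e}).
$$
The prior probability of $z+e$ is $p/(1-p)$ times that of $z$. Using $\sum_e\hat\gamma_e=1$ and Lemma A.2,
$$
\begin{aligned}
\mathbb E\langle z,\hat\gamma\rangle
&=\frac p{1-p}\,\mathbb E\sum_{e:z_e=0}\mathbb E_{z+e}\hat\gamma_e\\
&\le\frac p{1-p}\Big(2+\frac{(4\log2)\,a^2TS'}{m_*}\Big)
\le\frac1{32}+\frac{3\kappa a^2TS'}{N}.
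\end{aligned}
$$
Averaging over the seed and comparing with (3) yields
$$
TS'\ge\frac N{96\kappa a^2}=\frac{\sigma^2N}{98304\,\kappa\,\varepsilon^2}.
$$
This proves Theorem 3.6(i). For $d=2$ we have $N/m_*=m\wedge n$, $65\kappa<91$ and $10^{-5}/\kappa>7\cdot10^{-6}$, which gives Theorem 3.1. ∎

**Lemma A.1.** *With the prior above, $\mathbb E\max_{\gamma\in\mathcal T}\langle z,\gamma\rangle\ge1/8$.*

*Proof.* Put $\lambda_k=pN/m_k=\kappa m_*/m_k\ge\kappa>1$. Call $e$ *light* if $z_e=1$ and, for each $k$, the slice $\{e':e'_k=e_k\}$ contains at most $4\lambda_k$ ones.

Given $z_e=1$, the number of other ones in this slice is binomial with mean at most $\lambda_k$. By (2), the condition for $k$ fails with probability at most
$$
\exp(1-2.28\lambda_k)\le\exp(-\kappa)=1/(2d).
$$
The expected number of light entries is therefore at least $pN/2=\kappa m_*/2$.

Put mass $1/(4\kappa m_*)$ on each light entry. The expected total mass is at least $1/8$, and the $k$-th marginal is at most $1/m_k$ in every coordinate. The $d$ marginal deficits are nonnegative vectors with a common sum $w$. If $w>0$, adding their tensor product divided by $w^{d-1}$ gives an element of $\mathcal T$. If $w=0$, the tensor is already in $\mathcal T$. ∎

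**Lemma A.2.** *For every seed and every $z$,*
$$
\sum_{e:z_e=0}\mathrm{KL}(P_z\|P_{z+e})\le(2\log2)\,a^2TS'.
$$

*Proof.* Fix $t$ and the earlier states. Then $s_t$ is a function $F$ of $X=X_t$. If $z_e=0$, the law of $X$ under $z+e$ has density $1-aX_e$ with respect to its law under $z$. The corresponding density for $F$ is $1-a\xi_e$, where $\xi_e=\mathbb E_z[X_e\mid F]$.

We have $\mathbb E_z\xi_e=0$, and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. The divergence at this step is thus
$$
-\mathbb E_z\log(1-a\xi_e)\le a^2\,\mathbb E_z\xi_e^2\le2a^2I(X_e;F),
$$
by Pinsker's inequality, with mutual information taken under $z$. The coordinates of $X$ are independent, so
$$
\sum_eI(X_e;F)\le I(X;F)\le S'\log2 .
$$
In the chain rule for $\mathrm{KL}(P_z\|P_{z+e})$, the earlier states are averaged under $P_z$ for every $e$. We may therefore sum over $e$ first, and then over $t$. ∎

### A.2 Stochastic case: upper bound

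**Proof of Theorems 3.2 and 3.6(ii).** The parameters satisfy $\rho\ge8$, $L\ge1$, $\Delta_0\ge2>\Delta_1$ and $\rho^L<8\rho/\varepsilon$. In a complete run, level $\ell\ge1$ makes $K^{L-\ell+1}$ scans. The total is at most $2K^L\le\rho^{2L}$.

Every potential $y$ returned by $\mathrm{Solve}(\ell,H)$ satisfies
$$
y\in\mathcal Y\qquad\text{and}\qquad y(e)\le c\ \text{ for all }(e,c)\in H. \tag{4}
$$
Indeed, this holds at level 0, and is preserved by averaging and then rounding down.

Consider a call at level $\ell\ge1$, and write $\Delta=\Delta_\ell$, $\tau=\tau_\ell$. Define
$$
W_k(e)=\frac1N\exp\Big(\sum_{i=1}^k\frac{y_i(e)-C_e-\Delta/2}{\rho\Delta}\Big),\qquad V(y)=\{e:\ y(e)>C_e+\Delta/4\}.
$$
Call the $k$-th scan of this call *good* if the following hold. For this definition, an aborted scan is continued to its end.

- **(a)** $|\hat C_e-C_e|\le\tau$ for all $e$.
- **(b)** $R$ contains an entry of $V(y)$ for every $y\in\mathcal Y$ with $W_{k-1}(V(y))>1/(12\rho)$.
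- **(c)** If $W_{k-1}(E)\le1$, then $|R|\le8q$.

*Step 1: all scans are good with probability at least $1-\varepsilon/4$.* Condition on everything before a scan, which fixes $W_{k-1}$. By Lemma A.4 and a union bound, (a) fails with probability at most $\zeta$.

Condition further on estimates satisfying (a). Replacing $C_e$ by $\hat C_e$ changes the exponent in $W_{k-1}(e)$ by at most $K\tau/(\rho\Delta)=1/2$. The entries are therefore selected independently, with probabilities between $1\wedge qW_{k-1}(e)$ and $4qW_{k-1}(e)$.

A fixed set $V$ is missed with probability at most $\exp(-qW_{k-1}(V))$. So (b) fails with probability at most $|\mathcal Y|\exp(-q/(12\rho))\le\zeta$. By (2) with $\lambda=4q$, (c) fails with probability at most $\exp(-q)\le\zeta$. The total failure probability is at most $3\zeta\rho^{2L}=\varepsilon/4$.

*Step 2: approximate feasibility.* Suppose all scans are good. We show by induction on $\ell$ that a call at level $\ell$ does not abort, and returns $y$ with
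$$
y(e)\le C_e+\Delta_\ell\qquad\text{for all }e\in E. \tag{5}
$$
At level 0, $y(e)\le1\le C_e+\Delta_0$.

At level $\ell\ge1$, we show by induction on $k$ that $W_k(E)\le1$. This holds for $k=0$. If it holds for $k-1$, the $k$-th scan does not abort, by (c). The recursive call then returns $y_k$ with $y_k(e)\le C_e+\rho\Delta$ for all $e$.

By (4) and (a), each entry of $R$ satisfies $y_k(e)\le C_e+2\tau\le C_e+\Delta/4$. Thus $R$ misses $V(y_k)$. Property (b) holds for all of $\mathcal Y$ at once, so it applies to $y_k$ and gives $W_{k-1}(V(y_k))\le1/(12\rho)$.

The ratio $W_k(e)/W_{k-1}(e)$ is at most $\exp(-\frac1{4\rho})$ outside $V(y_k)$. On $V(y_k)$, it is at most $\exp(1-\frac1{2\rho})\le3\exp(-\frac1{4\rho})$. Hence
$$
W_k(E)\le\exp\Big(-\frac1{4\rho}\Big)\Big(1+\frac3{12\rho}\Big)\le1 .
$$
In particular $W_K(e)\le1$ for each $e$. Taking logarithms,
$$
\frac1K\sum_{k=1}^Ky_k(e)\le C_e+\frac\Delta2+\frac{\rho\Delta\log N}K\le C_e+\Delta .
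$$
Rounding down preserves this inequality, which proves (5).

*Step 3: accuracy.* Still assuming that all scans are good, let $H$ be the final recorded list and $y$ the potential returned at level $L$. Before rounding, every potential computed at level 0 has value at least $\mathrm{OT}(U^H)$. The value is linear, and each rounding lowers it by at most $dh$. Therefore
$$
\mathrm{val}(y)\ge\mathrm{OT}(U^H)-(L+1)dh=\mathrm{OT}(U^H)-\varepsilon/4 .
$$
Summing (5) against an optimal plan for $C$ gives $\mathrm{val}(y)\le\mathrm{OT}(C)+\varepsilon/4$. By (a), $C\le U^H$ entrywise, so
$$
\langle C,\hat\gamma\rangle\le\langle U^H,\hat\gamma\rangle=\mathrm{OT}(U^H)\le\mathrm{OT}(C)+\varepsilon/2 .
$$
On the failure event the error is at most 2. The expected error is at most $\varepsilon/2+2\cdot\varepsilon/4=\varepsilon$.

*Step 4: memory.* The quantities $d$, $\rho$, $L$ and $\log(1/\zeta)$ are $O(\Lambda)$, and $\log|\mathcal Y|=O(r\Lambda)$. Thus $q=O(r\Lambda^2)$.

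Each active level stores a loop index, the $r$ coordinates of $Y$, and at most $8q$ pairs. Each of these items takes $O(\Lambda)$ bits. The list passed to a call is the union of the lists stored above it, and the recorded list has at most $8qL$ pairs. Its value can be recomputed when needed.

The total is $O(r\Lambda^4)$ bits, at most $S/2$ if $c_0$ is large enough. The other half of the memory holds $g=\Omega(S/\Lambda)$ counters for Lemma A.4.

*Step 5: number of matrices.* A scan at level $\ell$ treats $\lceil N/g\rceil$ groups of entries. Each group uses $O(\sigma^2\rho^2\Lambda/\Delta_\ell^2)$ matrices. Since $K/\rho^2=1/2$,
$$
T=O\Big(\Big\lceil\frac Ng\Big\rceil\frac{\sigma^2\rho^2\Lambda K}{\varepsilon^2}\sum_{\ell=1}^L\Big(\frac K{\rho^2}\Big)^{L-\ell}\Big)
=O\Big(\Lambda^6\frac{\sigma^2}{\varepsilon^2}\max\Big(1,\frac NS\Big)\Big).
$$
This completes the proof. ∎

**Lemma A.3.** *Every cost $U\in[-1,1]^E$ has an optimal potential in $[-3,3]^r$.*

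*Proof.* Start from an optimal potential. For $k=1,\dots,d$ in turn, replace $y^k_i$ by
$$
\min_{e:\,e_k=i}\Big(U_e-\sum_{l\ne k}y^l_{e_l}\Big).
$$
This preserves feasibility and decreases no coordinate, so the potential stays optimal. Any two coordinates of the new $y^k$ differ by at most 2. Finally, add constants summing to zero so that $\langle\mu_k,y^k\rangle=\mathrm{OT}(U)/d\in[-1,1]$ for every $k$. ∎

**Lemma A.4.** *Let $\tau=\tau_\ell$ with $\ell\ge1$. From $b=\lceil36\sigma^2\tau^{-2}\log(2N/\zeta)\rceil$ observations of an entry, one counter of $O(\Lambda)$ bits gives $\hat C_e\in[-1,1]$ with $\mathbb P(|\hat C_e-C_e|>\tau)\le\zeta/N$.*

*Proof.* Clip each observation $X$ to $[-A,A]$, where $A=1+3\sigma^2/\tau$. Since $|C_e|\le1$, the mean moves by at most
$$
\mathbb E\big(|X-C_e|-(A-1)\big)_+\le\sigma^2/(A-1)=\tau/3 .
$$
Clipping does not increase the variance, and $A\tau\le4\sigma^2$ because $\tau\le1\le\sigma$. By Bernstein's inequality, the clipped average deviates from its mean by more than $\tau/3$ with probability at most
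$$
2\exp\Big(-\frac{b\tau^2/9}{2\sigma^2+4A\tau/9}\Big)\le2\exp\Big(-\frac{b\tau^2}{36\sigma^2}\Big)\le\frac\zeta N .
$$
Round each clipped observation to a multiple of $\tau/3$, which adds an error of at most $\tau/3$. The running sum is then described by an integer of size $O(bA/\tau)$, which takes $O(\Lambda)$ bits. Clip the final average to $[-1,1]$. ∎

### A.3 Online optimization

**Proof of Corollary 3.3.** Take $\sigma=2$ and
$$
\varepsilon=\frac1{64}\wedge\frac1{200}\sqrt{\frac{\max(1,N/S)}T}.
$$
The inequality of Theorem 3.1 fails for these values. The average play $\bar\gamma$ is a function of the states and the seed, so its expected error exceeds $\varepsilon$ for some law with entries $\pm1$. Since $\gamma_t$ is independent of $C_t$, comparing with an optimal plan for $C$ gives
$$
\mathbb E\,\mathrm{Reg}_T\ge T\big(\mathbb E\langle C,\bar\gamma\rangle-\mathrm{OT}(C)\big)\ge\varepsilon T .
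$$
This implies the claim. ∎

**Proof of Theorem 3.4.** Split the matrix into $D=N/4$ blocks of size $2\times2$. For $x\in\mathbb R^D$, let $G(x)$ be the matrix whose $i$-th block is
$$
x_i\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
$$
Its row and column sums vanish. For $\theta\in\{\pm1\}^D$, the matrix $\gamma^\theta=(1_m1_n^\top-G(\theta))/N$ lies in $\mathcal T$, and $\langle G(x),\gamma^\theta\rangle=-\langle x,\theta\rangle/D$.

Fix an integer $Q\ge1$, and consider the costs $G(x/Q)$ with $x\in\{-Q,\dots,Q\}^D$. We construct states $s_t$ and sets $A_t$ inductively. The state $s_{t-1}$ determines $\gamma_t$. By symmetry, at least half of the vectors $x$ satisfy $\langle G(x),\gamma_t\rangle\ge0$. Group these vectors by the next state that they produce. Let $A_t$ be a largest group and $s_t$ its state. Then
$$
|A_t|\ge2^{-S-1}(2Q+1)^D .
$$

Every choice of $x_t\in A_t$, for $t=1,\dots,T$, produces the same plays and a nonnegative loss at each step. Given $\theta$, choose $x_t$ to maximize $\langle x,\theta\rangle$ on $A_t$. The regret against $\gamma^\theta$ is at least
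$$
\frac1{QD}\sum_{t=1}^T\max_{x\in A_t}\langle x,\theta\rangle .
$$
By Lemma A.5, the average of this quantity over $\theta$ is at least
$$
\frac T{2Q}\Big(\frac{2Q+1}{\exp(1)}\,2^{-(S+1)/D}-1\Big).
$$
For large $Q$ this exceeds $\frac T3\,2^{-(S+1)/D}$. Some $\theta$ therefore gives the required sequence. ∎

The next lemma is a lattice form of the Urysohn-type comparison between volume and Rademacher averages, known from work of Milman and Pajor. We include a proof.

**Lemma A.5.** *For a finite nonempty $A\subset\mathbb Z^D$, let $w(A)=\mathbb E\max_{x\in A}\langle x,\theta\rangle$, with $\theta$ uniform on $\{\pm1\}^D$. Then*
$$
|A|^{1/D}\le\exp(1)\,\big(1+2w(A)/D\big).
$$

*Proof.* We show by induction on $D$ that $|A|\le\exp(\lambda w(A))(1+2/\lambda)^D$ for all $\lambda>0$. The case $D=0$ is trivial.

Let $A^{(j)}\subset\mathbb Z^{D-1}$ be the nonempty slices of $A$ along the last coordinate. Put
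$$
\alpha=\max_j\big(w(A^{(j)})+j\big),\qquad \beta=\max_j\big(w(A^{(j)})-j\big).
$$
Conditioning on the last sign gives $w(A)\ge(\alpha+\beta)/2$. With $j_0=(\alpha-\beta)/2$,
$$
w(A^{(j)})\le\min(\alpha-j,\beta+j)\le w(A)-|j-j_0| .
$$
Apply the induction hypothesis to each slice and sum, using $\sum_{j\in\mathbb Z}\exp(-\lambda|j-j_0|)\le1+2/\lambda$. This completes the induction. Finally take $\lambda=D/w(A)$, or let $\lambda\to\infty$ if $w(A)=0$. ∎

**Proof of Theorem 3.5.** We use two published results.

- *Experts* (Peng & Rubinstein, 2023, Theorem 1.1). Let $n,T$ be large enough and $\mathrm{polylog}(nT)\le S_0\le n$. There is an algorithm for $n$ experts with losses in $[0,1]$ that uses space $S_0$. On any fixed sequence, its regret is $\tilde O(\sqrt{nT/S_0})$ with probability at least $1-(nT)^{-\omega(1)}$. Its expected regret is thus at most some $\mathcal R=\tilde O(\sqrt{nT/S_0})$, also after rounding the losses to multiples of $1/T$.
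- *Rounding* (Altschuler et al., 2017, Lemma 7). There is a map from nonnegative matrices to $\mathcal T$ that moves $\gamma$ by at most $2(\|\gamma1_n-\mu\|_1+\|\gamma^\top1_m-\nu\|_1)$ in $\ell_1$ norm.

We arrange learners in a chain, as in Streeter & Golovin (2008), and link them by dual prices, as in Agrawal & Devanur (2015).

Draw rows $i_1,\dots,i_M$ independently from $\mu$, once, and run $M$ independent copies of the experts algorithm. At step $t$, copy $k$ proposes a column $j_{t,k}$. Form the empirical measure of the pairs $(i_k,j_{t,k})$, with marginals $\hat\mu$ and $\hat\nu_t$, and play its rounding $\gamma_t$.

Let $g_{t,k}=\mathbf 1_{\{j_{t,k}\}}-\nu\in\mathbb R^n$. Define prices by $v_{t,1}=0$ and
$$
v_{t,k+1}=\Pi_{[-2,2]^n}\big(v_{t,k}+\eta g_{t,k}\big),\qquad \eta=\sqrt{2n/M},
$$
where $\Pi$ is the Euclidean projection. Copy $k$ receives the losses $f_{t,k}(j)=(C_t)_{i_kj}+v_{t,k}(j)$, mapped affinely from $[-3,3]$ to $[0,1]$.

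Since $\|g_{t,k}\|_2^2\le2$, the usual telescoping bound for projected gradient ascent gives, for all $v\in[-2,2]^n$,
$$
\sum_{k=1}^M\langle v-v_{t,k},g_{t,k}\rangle\le\frac{2n}\eta+\eta M=\sqrt{8nM}.
$$
Take $v=2\,\mathrm{sign}(\hat\nu_t-\nu)$ and use the rounding bound. We obtain
$$
\langle C_t,\gamma_t\rangle\le\frac1M\sum_{k=1}^M\big(f_{t,k}(j_{t,k})-\langle v_{t,k},\nu\rangle\big)+\sqrt{\frac{8n}M}+2\|\hat\mu-\mu\|_1. \tag{6}
$$

By induction on $k$, the whole sequence $(v_{t,k})_{t\le T}$ is determined by the fixed costs and by the rows and seeds of copies $1,\dots,k-1$. It is therefore independent of $i_k$. Also, the losses of copy $k$ are independent of its own seed, so its regret guarantee applies.

Let $\gamma^*\in\mathcal T$ be the best fixed plan. Bound the loss of the best expert for copy $k$ by the average with weights $\gamma^*_{i_kj}/\mu_{i_k}$. Taking the expectation over $i_k$ and the seeds gives
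$$
\mathbb E\sum_tf_{t,k}(j_{t,k})\le\sum_t\langle C_t,\gamma^*\rangle+\mathbb E\sum_t\langle v_{t,k},\nu\rangle+6\mathcal R .
$$
Sum (6) over $t$. The price terms cancel, and $\mathbb E\|\hat\mu-\mu\|_1\le\sum_i\sqrt{\mu_i/M}\le\sqrt{m/M}$. Hence
$$
\mathbb E\,\mathrm{Reg}_T\le6\mathcal R+T\Big(\sqrt{\frac{8n}M}+2\sqrt{\frac mM}\Big)\le6\mathcal R+4T\sqrt{\frac{m+n}M}.
$$
Only the $M$ rows and the states of the copies are kept between steps, which takes $\tilde O(MS_0)$ bits. ∎
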